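# Label Permutations and the Limits of Auxiliary Gluing

Claude

*Autonomous unpublished manuscript*

## Abstract

The lifting theorem for $k$-folklore deep homomorphism networks ($k$-FDHN) states that $k$ labels with auxiliary gluing match the idle lift on $k+1$ labels, provided the pattern closure is invariant under all label permutations. We study what happens without this invariance, for every $k\ge2$. First, consider vocabularies consisting of the treewidth primitives and local $(k+1)$-connected patterns of a common order whose labels form a clique. One such vocabulary is at least as expressive as another exactly when it contains a relabelled copy of the other. For these vocabularies the hypothesis of the lifting theorem is therefore necessary. The five-vertex wheel gives a counterexample at $k=2$, and a single pattern can require all $k!$ of its relabellings. Second, depth has a different threshold. Every vocabulary invariant under one transposition reaches its full power on $n$-vertex graphs in $O(n^{k-1})$ layers. For every group without a transposition, including the alternating group, we construct a finite invariant vocabulary that needs $\Omega(n^k)$ layers, matching the trivial upper bound.

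## 1 Introduction

### 1.1 Background and Motivation

Folklore graph neural networks store a state for each $k$-tuple of vertices and update it by a sum over one further vertex. At $k=2$ this update is the matrix product of PPGN [12]. Maehara [11] expresses the update as an operation on labelled patterns, called *auxiliary gluing*, and combines it with a freely chosen pattern vocabulary. The resulting model is $k$-FDHN. The main theorem of [11] says that its $k$ labels are as expressive as a corresponding closure on $k+1$ labels, the *idle lift*.

That theorem assumes that the closure is invariant under every permutation of the labels. The assumption holds automatically for the folklore Weisfeiler–Leman test $k$-FWL, but adding a pattern can destroy it. For example, the number of wheels with hub $u$ and rim vertex $v$ is a natural feature of the pair $(u,v)$, and it is not symmetric.

It is not evident that this matters. A graph-level readout visits every ordering of every tuple, and auxiliary gluing places its auxiliary vertex at every position. The network might thus recover the missing orderings by itself.

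The same question arises for depth. There are $n^k$ tuples, yet $k$-FWL stabilises in $O(n^{k-1})$ rounds [3], and this order is optimal [2, 5]. How much of the symmetry of $k$-FWL does this saving require?

### 1.2 Contributions

**A converse to the lifting theorem.** Call a pattern *solid* if it is $(k+1)$-connected and its labels form a $k$-clique. For vocabularies that add local solid patterns of a common order to the treewidth primitives, we determine the expressivity order completely (Theorem 3.1). It is inclusion up to one simultaneous relabelling. Consequently, such a network matches its idle lift if and only if its closure is invariant under all label permutations (Corollary 3.2). Omitting even one of the $k!$ relabellings of a pattern can lose power (Example 3.4).

**One transposition decides the depth exponent.** Fix a group $\Gamma\le S_k$ and consider all finite $\Gamma$-invariant vocabularies. Their worst-case depth exponent is $k-1$ if $\Gamma$ contains a transposition, and $k$ otherwise (Theorem 4.1). The new part is the $\Omega(n^k)$ lower bound, which uses one specially constructed local pattern. It exceeds by a factor of $n$ the largest depth that any fully symmetric vocabulary can need. The upper bound extends the known bound for $k$-FWL to arbitrary vocabularies.

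Related work is discussed in Appendix A.

## 2 Preliminaries

Graphs are finite, simple and unfeatured. The integer $k\ge2$ is fixed, and asymptotic constants may depend on it.

### 2.1 Patterns and Relabelling

We follow the notation of [11]. A *pattern* is a graph $F$ with labels $\boldsymbol p\in V(F)^k$. Its *count* $\hom(F,(G,\boldsymbol u))$ is the number of homomorphisms $F\to G$ sending $\boldsymbol p$ to $\boldsymbol u$. The pattern $I$ consists of $k$ isolated labelled vertices. A *connector* is a graph $P$ with two $k$-tuples $\boldsymbol r_{\rm in},\boldsymbol r_{\rm out}$, and a *vocabulary* is a set of connectors.

There are three operations.

- *Gluing* $F_1\odot F_2$ identifies corresponding labels.
- *Series composition* $F\triangleright P$ identifies the labels of $F$ with $\boldsymbol r_{\rm out}$. The result has labels $\boldsymbol r_{\rm in}$.
- *Auxiliary gluing* $\circledast(F_1,\dots,F_k)$ renames label $i$ of $F_i$ as $*$, glues at equal names, and forgets $*$.

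Gluing multiplies counts, and series composition sums them over homomorphisms of $P$. For auxiliary gluing,
$$\hom(\circledast(F_1,\dots,F_k),(G,\boldsymbol u))=\sum_{w\in V(G)}\prod_{i=1}^k\hom(F_i,(G,\boldsymbol u[i\leftarrow w])).\tag{1}$$
Composites containing a loop are omitted and count zero. We write $\langle\mathcal P\rangle$ for the class generated from $I$ by all three operations, with connectors from $\mathcal P$.

A connector is *local* if $\boldsymbol r_{\rm in}=\boldsymbol r_{\rm out}$. We identify it with a pattern, so that $F\triangleright P=F\odot P$. The *treewidth primitives* $\Sigma_k$ are the local patterns $A^{ij}$, which add an edge between labels $i$ and $j$, and the connectors $J^i$, which move label $i$ to a new isolated vertex.

We use two derived operations. First, $F\triangleright J^i=\circledast(I,\dots,F,\dots,I)$, with $F$ in argument $i$. Second, replacing an argument $j\ne i$ of this expression by $A^{ij}$ moves label $i$ to a new *neighbour* of its old vertex. We call this a *slide*.

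For $\sigma\in S_k$, the tuple $\sigma\boldsymbol u$ has $u_i$ at position $\sigma(i)$. Relabelling a pattern or connector applies $\sigma$ to its tuples. It commutes with the three operations, after reordering the arguments of $\circledast$. A vocabulary is *$\Gamma$-invariant* if relabelling by elements of $\Gamma\le S_k$ preserves it up to isomorphism. A class of patterns is *position-symmetric* if it is closed under all relabellings.

The *idle extension* of a pattern adds an isolated vertex as label $k+1$. The *idle lift* of $\langle\mathcal P\rangle$ is generated from the idle extensions of its members by gluing, permutations of the $k+1$ labels, and $J^1,\dots,J^{k+1}$. Two classes have the *same power* if the unlabelled homomorphism counts of their members distinguish the same pairs of graphs.

**Lifting theorem** ([11, Theorem 4.1 and Corollary 4.2]). *If $\langle\mathcal P\rangle$ is position-symmetric, then it has the same power as its idle lift.*

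### 2.2 Networks and Depth

A $k$-FDHN starts with a constant state on $V(G)^k$. A layer combines the current state $\mathbf h(\boldsymbol u)$ with the sums
$$\sum_{\varphi:P\to G,\ \varphi(\boldsymbol r_{\rm in})=\boldsymbol u}\mu_P\big(\mathbf h(\varphi(\boldsymbol r_{\rm out}))\big)\quad(P\in\mathcal P),\qquad \sum_{w}\prod_{i=1}^k f_i\big(\mathbf h(\boldsymbol u[i\leftarrow w])\big),$$
where the product is entrywise. As in [11], all component functions and feature dimensions are unrestricted. The readout is the multiset of final states.

Put $\mathcal F_0=\{I\}$. Let $\mathcal F_{L+1}$ consist of all finite gluings of patterns $F$, $F\triangleright P$ and $\circledast(F_1,\dots,F_k)$, where $F,F_1,\dots,F_k\in\mathcal F_L$ and $P\in\mathcal P$. The following is [11, Theorem 4.4] with the number of layers recorded.

**Lemma 2.1.** *Some $L$-layer $k$-FDHN with vocabulary $\mathcal P$ distinguishes $G$ from $H$ if and only if $\hom(F,G)\ne\hom(F,H)$ for some $F\in\mathcal F_L$.*

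*Proof.* Let $\mathcal W_L$ be the span of the counts of $\mathcal F_L$, viewed as functions on $V(G)^k\sqcup V(H)^k$. It contains the constants and is closed under pointwise products. Since the domain is finite, it contains every function of its members. By induction and multilinearity, each state coordinate after $L$ layers lies in $\mathcal W_L$, and so does the indicator of each state. Equal counts therefore give equal readouts. Conversely, the defining formulas compute the count of any $F\in\mathcal F_L$ in $L$ layers. Summing over tuples gives $\hom(F,\cdot)$. □

Write $\mathcal Q\preceq\mathcal P$ if every pair distinguished by $\langle\mathcal Q\rangle$ is distinguished by $\langle\mathcal P\rangle$. Let $\operatorname{depth}_{\mathcal P}(n)$ be the least $L$ such that $L$ layers suffice for every distinguishable pair of graphs with at most $n$ vertices.

## 3 A Converse to the Lifting Theorem

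A pattern is *solid* if its labels are distinct and pairwise adjacent, it has at least $k+2$ vertices, and it stays connected after deleting any $k$ or fewer vertices. The *completion* of a pattern with distinct labels adds all missing edges between them. Patterns are considered up to label-preserving isomorphism.

**Theorem 3.1.** *Let $\mathcal Y$ be a set of local solid patterns with exactly $r$ vertices. Let $\mathcal X$ be any set of local patterns with at most $r$ vertices. Then $\Sigma_k\cup\mathcal Y\preceq\Sigma_k\cup\mathcal X$ if and only if there is one $\sigma\in S_k$ such that, for every $Q\in\mathcal Y$, the pattern $\sigma Q$ is the completion of a member of $\mathcal X$.*

*Proof.* If $\sigma$ exists, then $\sigma\langle\Sigma_k\cup\mathcal Y\rangle\subseteq\langle\Sigma_k\cup\mathcal X\rangle$, and relabelling does not change underlying graphs. For the converse we attach the members of $\mathcal Y$ along a $k$-connected strip and show that its CFI pair separates the two vocabularies; see Appendix B. □

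The set $\mathcal X$ may contain patterns with coincident labels, so equality tests between labels do not affect the result.

**Corollary 3.2.** *Let $\mathcal X$ be a set of local solid patterns of a common order, and let $\mathcal L=\langle\Sigma_k\cup\mathcal X\rangle$. The following are equivalent:*

1. *$\mathcal L$ has the same power as its idle lift.*
2. *$\mathcal L$ is position-symmetric.*
3. *$\mathcal X$ is $S_k$-invariant.*

*Proof.* Item 3 implies item 2 because relabelling commutes with the operations. Item 2 implies item 1 by the lifting theorem.

Assume item 1, and let $\mathcal Y$ consist of all relabellings of members of $\mathcal X$. We claim that the idle lift of $\mathcal L$ contains the idle extension of every member of $\langle\Sigma_k\cup\mathcal Y\rangle$. This holds for $I$ and the $A^{ij}$, and it holds for members of $\mathcal Y$ by permuting labels. It is preserved by gluing. For $\circledast(F_1,\dots,F_k)$, swap positions $i$ and $k+1$ in the idle extension of $F_i$, glue the results, and apply $J^{k+1}$. This also covers each $J^i$, proving the claim.

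An idle extension multiplies the unlabelled count by the host order, which is itself determined by the count of $I$. Hence item 1 gives $\Sigma_k\cup\mathcal Y\preceq\Sigma_k\cup\mathcal X$. Theorem 3.1 now gives $\mathcal Y=\sigma\mathcal Y\subseteq\mathcal X$. □

**Example 3.3 (The wheel).** Let $k=2$. Let $W$ be the wheel on five vertices, with label 1 at the hub and label 2 on the rim. It is solid, and its labels have different degrees. Hence 2-FDHN with $\Sigma_2\cup\{W\}$ is strictly weaker than its idle lift. Equivalently, supplying the transposed wheel count strictly increases its power.

**Example 3.4 (All relabellings).** Label $k$ vertices of $K_{3k}$, and delete $i-1$ edges from label $i$ to unlabelled vertices. The $2k$ unlabelled vertices form a clique in which every label has at least $k+1$ neighbours. So the resulting pattern $P$ is solid, and its labels have distinct degrees.

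For $X,Y\subseteq S_k$, Theorem 3.1 gives
$$\Sigma_k\cup YP\preceq\Sigma_k\cup XP\iff \sigma Y\subseteq X\text{ for some }\sigma\in S_k.$$
For nonempty $X$, the network matches its idle lift only if $X=S_k$. The relabellings of this one pattern give at least $2^{k!}/k!$ different expressive powers. For subgroups $X,Y$, the condition says $Y\le X$, so the subgroup lattice of $S_k$ embeds in the expressivity order.

**Remark 3.5.** Connectivity $k+1$ cannot in general be replaced by $k$. At $k=2$, label the diamond $K_4-e$ at a vertex of degree three and a vertex of degree two. This pattern is 2-connected and asymmetric, but it already lies in $\langle\Sigma_2\rangle$.

Locality also matters in Example 3.4. Two connectors that permute the labels by generators of $S_k$ make any closure position-symmetric.

## 4 Symmetry and Depth

Section 3 shows that expressive power can depend on every permutation. For the depth exponent, only transpositions matter.

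**Theorem 4.1.**

1. *Every vocabulary $\mathcal P$ satisfies $\operatorname{depth}_{\mathcal P}(n)\le2n^k$.*
2. *If $\mathcal P$ is invariant under a transposition, then $\operatorname{depth}_{\mathcal P}(n)\le20n^{k-1}$.*
3. *There is a local pattern $P$, depending only on $k$, with the following property. For every $\Gamma\le S_k$ containing no transposition, the $\Gamma$-invariant vocabulary $\Sigma_k\cup\Gamma P$ has depth $\Theta(n^k)$. This remains true if equality tests between labels are added.*

*Proof.* Items 1 and 2 follow from bounds on chains of subspaces and matrix algebras; see Appendix C. For item 3 we encode a counter with $\Omega(n^k)$ states that the network can only advance step by step; see Appendix D. □

The order in item 2 is attained by $\Sigma_k$ for infinitely many $n$, by the lower bounds for $k$-FWL in [5] for $k=2$ and [2, Theorem 1.3] for $k\ge3$. This gives the dichotomy stated in Section 1.2.

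**Example 4.2 (Matrix products).** At $k=2$, item 3 gives an asymmetric pair feature with which a network of pointwise maps and matrix products needs $\Omega(n^2)$ layers on some pairs of graphs. After the transposed feature is added, $O(n)$ layers suffice for every distinguishable pair.

**Example 4.3 (Even permutations).** The alternating group contains half of all label permutations, yet it permits depth $\Theta(n^k)$. A group of order two generated by a transposition does not.

## 5 Conclusion

Label symmetry limits auxiliary gluing in two ways. For local solid patterns of a common order, the lifting theorem needs the whole symmetric group. For convergence in $O(n^{k-1})$ layers over all invariant vocabularies, one transposition is necessary and sufficient.

Theorem 3.1 does not cover non-local connectors other than the $J^i$, or patterns in $\mathcal X$ larger than those in $\mathcal Y$. We leave the following case open.

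**Problem 5.1.** *Does Corollary 3.2 hold for every finite set of local solid patterns, without the assumption of a common order?*

## References

[1] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[2] R. Curticapean, M. Liu, D. Neuen, and T. Seppelt. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711, 2026.

[3] Döring and Neuen. The $O(n^{k-1})$ bound on the Weisfeiler–Leman iteration number, as reported in [2, Section 1.2].

[4] A. M. Duval. A directed graph version of strongly regular graphs. *Journal of Combinatorial Theory, Series A*, 47:71–100, 1988.

[5] M. Fürer. Weisfeiler–Lehman refinement requires at least a linear number of iterations. In *ICALP*, 2001.

[6] M. Grohe, M. Lichter, and D. Neuen. The iteration number of the Weisfeiler–Leman algorithm. In *LICS*, 2023.

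[7] M. Grohe, M. Lichter, D. Neuen, and P. Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler–Leman refinements. In *FOCS*, 2023.

[8] P. Hell and J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.

[9] L. Henkin, J. D. Monk, and A. Tarski. *Cylindric Algebras, Part II*. North-Holland, 1985.

[10] M. Lichter, I. Ponomarenko, and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler–Leman algorithm. In *LICS*, 2019.

[11] T. Maehara. k-th order deep homomorphism networks. In *NeurIPS*, 2026.

[12] H. Maron, H. Ben-Hamu, H. Serviansky, and Y. Lipman. Provably powerful graph networks. In *NeurIPS*, 2019.

[13] D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. In *STACS*, 2024.

[14] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. *Journal of Combinatorial Theory, Series B*, 181:1–61, 2026.

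## A Related Work

### A.1 Permuting arguments

Duval's directed strongly regular graphs [4] give spaces $\operatorname{span}\{\mathrm{Id},A,J\}$, with $J$ the all-ones matrix, that are closed under matrix and entrywise products but not under transposition. In algebraic logic, permutation of variables is one of the differences between cylindric and polyadic algebras [9]. These precedents concern the definability of relations. Theorem 3.1 concerns the graph-level power of networks on undirected graphs, all of which already contain $k$-FWL.

### A.2 CFI arguments

Both lower bounds use the parity construction of Cai, Fürer and Immerman [1], with homomorphism counts analysed as by Roberson [14]. Neuen [13] combines this analysis with robber strategies. Appendix B adapts the pushed invariant of [11, Lemma F.4]. Its new ingredient is a safe set that depends on the *order* of the labels. Simulating colours by incomparable graphs, as in Appendix D, is a standard technique [8].

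### A.3 Iteration number

Bounding refinement by chains of semisimple algebras is due to Lichter, Ponomarenko and Schweitzer [10]. Grohe, Lichter and Neuen [6] extended the method to all $k$, obtaining $O(n^{k-1}\log n)$ rounds. Döring and Neuen [3] removed the logarithm. Appendix C follows the method of [6, 10]. We include it to cover arbitrary vocabularies with a single transposition, and claim no novelty for the case of $k$-FWL.

For lower bounds, [7] obtains $\Omega(n^{k/2})$ rounds. Curticapean, Liu, Neuen and Seppelt [2] obtain $\Omega(n^{k-1})$ from a parity counter addressed by $k$ coordinates that satisfy a checksum. Our counter has the same general form, but all $k$ coordinates are free. Theorem 4.1(2) shows that this is impossible in the presence of a transposition.

## B Proof of Theorem 3.1

Suppose that no suitable $\sigma$ exists. We find two graphs that $\langle\Sigma_k\cup\mathcal Y\rangle$ distinguishes and $\langle\Sigma_k\cup\mathcal X\rangle$ does not.

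We may add $I$ and the $A^{ij}$ to $\mathcal X$, since they have fewer than $r$ vertices. Then $\langle\Sigma_k\cup\mathcal X\rangle$ is generated from $\mathcal X$ by $\odot$ and $\circledast$ alone.

### B.1 The CFI system

Fix a connected graph $B$ and a vertex $\hat u$. For a homomorphism $\psi:F\to B$, the system $\mathcal S(F,\psi)$ over $\mathbb F_2$ has an unknown $x^a_e$ for each $a\in V(F)$ and each edge $e$ of $B$ incident with $\psi(a)$. Its equations are
$$\sum_e x^a_e=[\psi(a)=\hat u]\quad(a\in V(F)),\qquad x^a_{\psi(ab)}=x^b_{\psi(ab)}\quad(ab\in E(F)).$$
We use the following published fact.

**Lemma B.1** ([14, Lemmas 3.4 and 3.14]; [11, Lemmas F.1 and F.2]). *There are graphs $G_0,G_1$, the CFI pair of $B$, such that $\hom(B,G_0)\ne\hom(B,G_1)$. For every $F$, the equality $\hom(F,G_0)=\hom(F,G_1)$ holds if and only if $\mathcal S(F,\psi)$ is solvable for every $\psi:F\to B$.*

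### B.2 The base graph

Put $m=2|\mathcal Y|+2$. The *strip* has vertices $1,\dots,m+k-1$, with distinct vertices adjacent when they differ by at most $k$. For $t\in[m]$, let $S_t=\{t,\dots,t+k-1\}$. Let $\boldsymbol s_t$ be the ordering of $S_t$ whose $i$-th entry is congruent to $i$ modulo $k$. Consecutive tuples $\boldsymbol s_t,\boldsymbol s_{t+1}$ differ in exactly one position.

Let $Q_1,\dots,Q_m$ be copies of the members of $\mathcal Y$, listed cyclically. Form $B$ by identifying the labels of $Q_t$ with $\boldsymbol s_t$ for each $t$. We call $Q_t$ a *piece* and $V(Q_t)\setminus S_t$ its *interior*. By solidity, each interior is connected and has at least two vertices.

The graph $B$ underlies a member of $\langle\Sigma_k\cup\mathcal Y\rangle$. Start with $Q_1$. At step $t$, slide the label on $t$ to the new vertex $t+k$, and glue $Q_{t+1}$. The slide supplies the edge $\{t,t+k\}$, and the label cliques supply the other strip edges. By Lemma B.1, this closure distinguishes the CFI pair of $B$.

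A *placement* is a tuple $\boldsymbol v\in V(B)^k$. It is a *barrier of order $\sigma$* if $\boldsymbol v=\sigma\boldsymbol s_t$ for some $t$.

Deleting at most $k$ vertices leaves the strip connected unless they are $k$ consecutive vertices. It also leaves each piece connected. Hence $B-\boldsymbol v$ is connected unless $\boldsymbol v$ is a barrier. The components of $B-S_t$ are:

- the interior of $Q_t$;
- if $t>1$, the *left side*, consisting of the strip vertices below $t$ and the interiors of $Q_1,\dots,Q_{t-1}$;
- if $t<m$, the analogous *right side*.

### B.3 Safe components

Call $Q_t$ *$\sigma$-unreadable* if $(Q_t,\sigma\boldsymbol s_t)$ is not the completion of a member of $\mathcal X$. By assumption,

$(\ast)$ *any $|\mathcal Y|$ consecutive pieces include a $\sigma$-unreadable piece, for every $\sigma\in S_k$.*

If $\boldsymbol v$ is not a barrier, declare the single component of $B-\boldsymbol v$ *safe*. If it is a barrier of order $\sigma$, declare a component safe when it contains the interior of a $\sigma$-unreadable piece. Every placement has a safe component. A vertex is safe for $\boldsymbol v$ if it lies in one.

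**Lemma B.2.** *Let $C$ be a safe component for $\boldsymbol v$.*

1. *For every $w\in V(B)$, some $c'\in C$ is safe for all the placements $\boldsymbol v[i\leftarrow w]$, $i\in[k]$.*
2. *Let $P\in\mathcal X$, and let $\psi:P\to B$ send the labels to $\boldsymbol v$. Then some edge of $B$ with an endpoint in $C$ is not the image of an edge of $P$.*

*Proof.* *Item 1, barrier case.* Let $\boldsymbol v=\sigma\boldsymbol s_t$. Any barrier of the form $\boldsymbol v[i\leftarrow w]$ is $\sigma\boldsymbol s_{t-1}$, $\sigma\boldsymbol s_t$ or $\sigma\boldsymbol s_{t+1}$, so it also has order $\sigma$. The component $C$ contains the interior of a $\sigma$-unreadable piece. Any vertex $c'\ne w$ of this interior works.

*Item 1, other case.* Now $C$ consists of all vertices outside $\boldsymbol v$. If no $\boldsymbol v[i\leftarrow w]$ is a barrier, take any $c'\in C\setminus\{w\}$.

Otherwise, the barriers among these placements use at most $k+1$ vertices altogether. Their vertex sets are therefore among $S_t,S_{t+1}$ for some $t<m$. At least $|\mathcal Y|$ pieces have index below $t$, or at least $|\mathcal Y|$ have index above $t+1$. Choose such a group of pieces. For each of the barriers, their interiors lie in a single side, and this side is safe by $(\ast)$, whatever the order of the barrier. At most one of $v_1,\dots,v_k,w$ lies outside the strip. So one of these interiors contains a vertex $c'$ different from all of them, and $c'$ works.

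*Item 2.* The image of $\psi$ has at most $r$ vertices and contains the entries of $\boldsymbol v$. If it misses a vertex of $C$, any edge at that vertex works.

The set $C\cup\{v_1,\dots,v_k\}$ has more than $r$ vertices when $\boldsymbol v$ is not a barrier. The same holds when $C$ is a side, since a side contains an interior and a strip vertex. It remains to consider $\boldsymbol v=\sigma\boldsymbol s_t$ with $C$ the interior of $Q_t$. In this case $Q_t$ is $\sigma$-unreadable.

Suppose every edge meeting $C$ is an image edge. Then $\psi$ is a bijection onto $V(Q_t)$, and it covers every edge of $Q_t$ outside the clique $S_t$. Since $Q_t$ is an induced subgraph of $B$, the map $\psi$ is an isomorphism from the completion of $P$ to $(Q_t,\sigma\boldsymbol s_t)$. This contradicts unreadability. □

### B.4 The invariant

A vector $T\in\mathbb F_2^{E(B)}$ *pushes to* $c$ if its set of odd-degree vertices is $\{\hat u\}\triangle\{c\}$. Such a vector exists for every $c$, because $B$ is connected.

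Suppose $c,c'$ lie in the same component of $B-\boldsymbol v$. Adding to $T$ a $c$–$c'$ path in that component gives a vector that pushes to $c'$ and agrees with $T$ on all edges incident with $\boldsymbol v$. We call this *rerouting*.

**Lemma B.3.** *Let $(F,\boldsymbol p)\in\langle\Sigma_k\cup\mathcal X\rangle$, let $\psi:F\to B$, and put $\boldsymbol v=\psi(\boldsymbol p)$. If $T$ pushes to a vertex safe for $\boldsymbol v$, then $\mathcal S(F,\psi)$ has a solution with $x^{p_i}_e=T_e$ for all $i$ and all $e$ incident with $v_i$.*

*Proof.* Let $C$ be the safe component containing the vertex to which $T$ pushes. We use induction on the construction of $F$.

*Members of $\mathcal X$.* Take the edge $e$ from Lemma B.2(2), with endpoint $c'\in C$. Reroute $T$ to a vector $T'$ pushing to $c'$. Set $x^a_f=T'_f$ everywhere, and then flip $x^a_e$ whenever $\psi(a)=c'$. The flips repair exactly the violated parity equations. They affect no edge equation, because $e$ is not an image edge. They affect no label, because $c'$ is not an entry of $\boldsymbol v$.

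*Gluing.* The solutions for the two operands agree on their labels, so they combine.

*Auxiliary gluing.* Let $w$ be the image of the auxiliary vertex. Reroute $T$ to a vector $T'$ pushing to the vertex $c'$ of Lemma B.2(1). Operand $i$ has placement $\boldsymbol v[i\leftarrow w]$, so by induction it has a solution agreeing with $T'$ on its labels. These solutions agree on all identified vertices. They combine to a solution that agrees with $T$ on $\boldsymbol p$. □

Every placement has a safe vertex, so all the systems in Lemma B.3 are solvable. By Lemma B.1, $\langle\Sigma_k\cup\mathcal X\rangle$ does not distinguish the CFI pair of $B$. This proves Theorem 3.1. □

## C Upper Bounds on Depth

Fix $G,H$ with at most $n$ vertices each. Let $\mathcal W_L$ be the span from Lemma 2.1, now taken over $\mathbb C$. These spaces increase with $L$. By multilinearity, $\mathcal W_L$ determines $\mathcal W_{L+1}$, so the sequence is constant once two consecutive terms agree. At that point $L$ layers have full power on $G,H$. Since $\dim\mathcal W_L\le2n^k$, Theorem 4.1(1) follows.

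For item 2, we consider subalgebras of $\operatorname{Mat}_D(\mathbb C)$ that contain the identity and are closed under conjugate transposition. Each such algebra has the form $\mathcal A\cong\bigoplus_a\operatorname{Mat}_{d_a}(\mathbb C)$. Put $\Phi(\mathcal A)=\sum_a(2d_a-1)$, so that $1\le\Phi(\mathcal A)<2D$.

**Lemma C.1.** *Let $\mathcal A\subsetneq\mathcal B$ be two such algebras, and put $\Delta=\Phi(\mathcal B)-\Phi(\mathcal A)$. Then $\Delta\ge1$. If a subspace $\mathcal U\supseteq\mathcal A$ generates $\mathcal B$, then products of $3(\Delta^2+\Delta)$ elements of $\mathcal U$ span $\mathcal B$.*

*Proof.* Let $\mathcal A$ and $\mathcal B$ have $p$ and $q$ simple summands, respectively. Let $m_{ab}$ be the multiplicity of the $a$-th simple $\mathcal A$-module in the $b$-th simple $\mathcal B$-module. Put
$$\mu_b=\sum_am_{ab},\qquad \nu_a=\sum_bm_{ab},\qquad M=\sum_{a,b}m_{ab}.$$
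All $\mu_b$ and $\nu_a$ are positive. Hence
$$\Delta=2\sum_a(\nu_a-1)d_a+p-q\ \ge\ (M-p)+(M-q).$$
As $\mathcal A$-bimodules, $\mathcal B$ has length $\sum_b\mu_b^2$ and $\mathcal A$ has length $p$. The quotient $\mathcal B/\mathcal A$ therefore has length
$$\lambda=\sum_b(\mu_b-1)^2+(M-q)+(M-p)\le\Delta^2+\Delta .$$
Since $\lambda\ge1$ and $\Delta\ge0$, we get $\Delta\ge1$. The powers of the bimodule $\mathcal A\mathcal U\mathcal A$ increase strictly until they reach $\mathcal B$. Thus $\mathcal B=(\mathcal A\mathcal U\mathcal A)^\lambda\subseteq\mathcal U^{3\lambda}$. Shorter products can be padded with the identity. □

*Proof of Theorem 4.1(2).* Let $\mathcal P$ be invariant under the transposition $(i\,j)$. Regard a function on $V(G)^k\sqcup V(H)^k$ as a block-diagonal matrix. Position $i$ indexes rows, position $j$ indexes columns, and the host and remaining positions index blocks. The matrix has size $D\le2n^{k-1}$.

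By invariance, $\mathcal W_L$ is closed under conjugate transposition. Taking every operand other than $i,j$ to be $I$ in (1) gives $\mathcal W_L\mathcal W_L\subseteq\mathcal W_{L+1}$. The spaces $\mathcal U_L=\mathcal W_L+\mathbb C\,\mathrm{Id}$ have the same two properties.

Start with $L_0=0$ and $\mathcal A_0=\mathbb C\,\mathrm{Id}$. Given $\mathcal A_h\subseteq\mathcal U_{L_h}$, let $\mathcal A_{h+1}$ be the algebra generated by $\mathcal U_{L_h+2}$.

If $\mathcal A_{h+1}=\mathcal A_h$, then $\mathcal U_{L_h}=\mathcal U_{L_h+2}$. Each $\mathcal W_L$ has codimension at most one in $\mathcal U_L$. So two consecutive spaces among $\mathcal W_{L_h},\mathcal W_{L_h+1},\mathcal W_{L_h+2}$ agree, and we stop.

Otherwise put $\Delta_h=\Phi(\mathcal A_{h+1})-\Phi(\mathcal A_h)$. Each layer doubles the available product length. Lemma C.1 therefore gives $\mathcal A_{h+1}\subseteq\mathcal U_{L_{h+1}}$ for
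$$L_{h+1}=L_h+2+\lceil\log_2(3\Delta_h^2+3\Delta_h)\rceil\le L_h+5\Delta_h .$$
Since $\sum_h\Delta_h\le2D-2$, stabilisation occurs by layer $10D\le20n^{k-1}$. □

## D The Lower Bound on Depth

**Restatement (Theorem 4.1(3), lower bound).** *There is a local pattern $P$ such that, for every $N\ge2$, there are graphs $G_0,G_1$ with $O(N)$ vertices and the following property. For every $\Gamma\le S_k$ without a transposition, $k$-FDHN with $\Sigma_k\cup\Gamma P$ distinguishes them, but not in fewer than $N^k-1$ layers. Local patterns all of whose vertices are labelled, such as equality tests, may be added to the vocabulary.*

### D.1 A counter

For $i\in[k]$, *track $i$* consists of the $\mathbb F_2$-variables $x_i(a)$ and $y_i(a)$, $a\in[N]$. For $\boldsymbol a\in[N]^k$, define the *states*
$$X(\boldsymbol a)=\sum_ix_i(a_i),\qquad Y(\boldsymbol a)=\sum_iy_i(a_i).$$
List them in lexicographic order of $\boldsymbol a$, with $X(\boldsymbol a)$ immediately before $Y(\boldsymbol a)$. Call the list $\phi_0,\dots,\phi_m$, so that $m=2N^k-1$. For $\theta\in\mathbb F_2$, the *counter equations* are
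$$\phi_0=0,\qquad\phi_{j-1}+\phi_j=0\quad(1\le j\le m),\qquad\phi_m=\theta .$$

They split into $k+3$ *families*, each of the form
$$\Big\{\textstyle\sum_{i}e_i(c_i)=b\ :\ \boldsymbol c\in C_1\times\dots\times C_k\Big\}.\tag{2}$$
Here $|C_i|\le N$, and $e_i(c)$ is an $x$-variable, a $y$-variable, or the sum of one of each, all on track $i$.

The two end equations are singleton families. The equations $X(\boldsymbol a)+Y(\boldsymbol a)=0$ form one family. The increments form $k$ families, indexed by the coordinate $h$ that increases. For these,
$$e_i(c)=\begin{cases}y_i(c)+x_i(c)&i<h,\ c\in[N],\\ y_i(c)+x_i(c+1)&i=h,\ c\in[N-1],\\ y_i(N)+x_i(1)&i>h,\ c=N.\end{cases}$$

### D.2 The graphs and the pattern

A *cell* is a system of $k+2$ equations indexed by the vertices of $K_{k+2}$. It has a new *cell variable* for each edge. Each equation says that the variables on the incident edges sum to zero.

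For each family (2), introduce new variables $z_1,\dots,z_k$ and the following modified cells.

- There is one *hub*. Add $z_i$ to the left side of its $i$-th equation for each $i\in[k]$, and give its last equation right side $b$.
- For each $i$ and $c\in C_i$ there is a *leg*. Add $e_i(c)$ to the left side of its first equation, called its *entry*, and add $z_i$ to the left side of its last equation.

Summing the hub and the legs $(1,c_1),\dots,(k,c_k)$ gives the counter equation indexed by $\boldsymbol c$. The whole system has $O(N)$ equations, each with a bounded number of variables.

Let $B^-$ be the bipartite incidence graph of this system. Let $T$ be the incidence graph of one hub and one leg for each $i$, with the track variables omitted. Every vertex of $B^-$ other than a track variable corresponds to a vertex of $T$, its *role*. Number the roles $1,\dots,R$.

For a role $\rho$, let $H_\rho$ be the join of the odd cycles of lengths $2\rho+3$ and $4R+5-2\rho$. In both $B^-$ and $T$, join each vertex of role $\rho$ to every vertex of a private copy of $H_\rho$. Call the resulting graphs $B$ and $P$. Label $i$ of $P$ is the entry of its $i$-th leg.

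**Lemma D.1.** *Every homomorphism $P\to B$ preserves roles on $T$ and sends the added vertices to added vertices. It maps $T$ isomorphically onto the hub of one family together with one leg $(i,c_i)$ of that family for each $i$.*

*Proof.* Consider the cone over $H_\rho$. Any two of its edges are linked by a sequence of triangles in which consecutive triangles share an edge. Its image therefore lies in one block of $B$ containing a triangle. This block is a cone over some $H_{\rho'}$.

Let $Z_0,Z_1,Z_2$ be the images of the apex and the two cycles. They are disjoint and pairwise completely joined, and the sum of their chromatic numbers is at least $7$. Chromatic number is additive over the three factors of the target join. The target apex contributes at most $1$ to this sum, and each target cycle contributes at most $3$.

A target cycle is triangle-free. If it meets more than one $Z_j$, it therefore meets exactly two, in independent sets, and contributes only $2$. So each target cycle lies entirely in one $Z_j$. It follows that the apex maps to the apex and the two cycles map onto the two cycles.

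An odd cycle cannot map to a longer odd cycle. Each short cycle in our family is shorter than each long cycle. Thus short maps to short and long to long, giving $\rho\ge\rho'$ and $\rho\le\rho'$.

Finally, a cell variable occurs only in its own cell, and $z_i$ occurs only in its own family. The last assertion follows by connectivity. □

We call the vertices of $B$ *sites*. A variable site *sees* that variable, an equation site sees its variables, and an added vertex sees nothing. The construction gives:

**(P1)** Each equation site sees $k+1$ cell variables, and any other site sees at most one of them.

**(P2)** A site sees track variables from at most one track. Among them is at most one $x$-variable and at most one $y$-variable.

The graph $G_\theta$ has a vertex $(s,\alpha)$ for every site $s$ and every assignment $\alpha$ to the variables it sees. If $s$ is an equation, $\alpha$ must satisfy it. Two vertices are adjacent if their sites are adjacent and their assignments agree on common variables. Each $G_\theta$ has $O(N)$ vertices.

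A *lift* of $\psi:F\to B$ is a homomorphism $F\to G_\theta$ that projects to $\psi$. The lifts are the solutions of a linear system. Its coefficient matrix does not depend on $\theta$, and it is homogeneous for $\theta=0$. Thus $\psi$ has either equally many lifts to the two graphs or no lift to $G_1$, while it always has a lift to $G_0$. Summing over $\psi$ gives
$$\hom(F,G_0)\ne\hom(F,G_1)\iff\text{some }\psi:F\to B\text{ has no lift to }G_1.\tag{3}$$

**Lemma D.2.** *The class $\langle\Sigma_k\cup\{P\}\rangle$ distinguishes $G_0$ from $G_1$.*

*Proof.* Map $P$ to the hub and legs of a counter equation. Summing the equations at its vertices shows that every lift satisfies this counter equation, with the track variables read at the labels.

Begin with the copy of $P$ for $\phi_0=0$. Suppose the current pattern and map force $\phi_j=0$ at the labels. Slide each label twice: first to the site of its variable in $\phi_j$, and then to the corresponding entry for $\phi_j+\phi_{j+1}=0$. The new edges preserve the values of these variables. Gluing the next copy of $P$ now forces $\phi_{j+1}=0$.

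At the end, slide to the entries for $\phi_m=\theta$ and glue that copy of $P$. The resulting map has no lift to $G_1$, so (3) applies. □

### D.3 Certificates

From now on $\theta=1$. We treat equations as vectors consisting of a left side and a right side. An equation is *visible* at $\boldsymbol s\in V(B)^k$ if every variable in its left side is seen by some $s_i$.

Let $\psi:F\to B$. A *certificate* consists of a set of *active* vertices of $F$ mapped to equation sites, and a set of *chosen* edges of $F$ mapped to edges of $B^-$. Each chosen edge carries the variable of its image.

The *residue* at a vertex is the formal sum of the variables on its chosen edges, plus the left side of its equation if it is active. The certificate is *closed* if every unlabelled vertex has residue zero. Its *value* is the sum of the equations at its active vertices.

We need three facts.

**(C1)** If $\psi$ has no lift, some certificate has all residues zero and value $0=1$. Indeed, an inconsistent linear system has a set of equations summing to $0=1$, and a certificate records such a set.

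**(C2)** The value of a closed certificate is visible at the image of the labels. Each chosen edge contributes to two residues, so the left side of the value is the sum of all residues. Only labelled vertices contribute to this sum.

**(C3)** For a gluing or auxiliary gluing, a closed certificate splits into closed certificates on the operands, whose values sum to its value. Assign each active vertex and chosen edge to one preimage in one operand. An unlabelled vertex of an operand is identified with nothing else, so its residue is unchanged.

### D.4 The invariant

Fix $\Gamma$ without a transposition. Call $\boldsymbol s\in V(B)^k$ *ordered* if there is $\gamma\in\Gamma$ such that $s_{\gamma(i)}$ sees a variable of track $i$ for every $i$. By (P2), this $\gamma$ is unique. The next lemma is the only place where the hypothesis on $\Gamma$ is used.

**Lemma D.3.** *For any $\boldsymbol s$ and any site $w$, at most one index $i$ makes $\boldsymbol s[i\leftarrow w]$ ordered.*

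*Proof.* Suppose distinct indices $i,j$ do, with permutations $\gamma,\gamma'$. The two tuples agree outside positions $i,j$. The track seen by $w$ occupies position $i$ in the first and position $j$ in the second. Hence $\gamma'\gamma^{-1}=(i\,j)\in\Gamma$, a contradiction. □

Let $\mathcal K_L$ consist of the counter equations together with
$$\phi_j=0\quad(j\le L),\qquad\phi_j=1\quad(j\ge m-L).$$
If $\boldsymbol s$ is ordered, let $E_L(\boldsymbol s)$ be the span of the members of $\mathcal K_L$ visible at $\boldsymbol s$. Otherwise let $E_L(\boldsymbol s)=\{0\}$.

**Lemma D.4.** *Suppose $2L+1<m$. Every nonzero $e\in E_L(\boldsymbol s)$ involves a variable from each track. If $e$ is also visible at an ordered tuple $\boldsymbol s'$, then $e\in E_{L+1}(\boldsymbol s')$.*

*Proof.* By (P2), at most one $X$-state $\phi$ and at most one $Y$-state $\phi'$ are visible at $\boldsymbol s$. So the generators of $E_L(\boldsymbol s)$ are among $\phi=b$, $\phi'=b'$ and $\phi+\phi'=0$. The last occurs only if the two states are consecutive.

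Since $2L+1<m$, the set $\mathcal K_L$ gives no state two values and gives no consecutive states different values. Thus $0=1$ is not in the span. The left side of $e$ is therefore $\phi$, $\phi'$ or $\phi+\phi'$, and each of these involves every track.

If the left side is $\phi+\phi'$, both states are visible at $\boldsymbol s'$. Then so are all the generators of $E_L(\boldsymbol s)$, and $e\in E_L(\boldsymbol s')$.

If the left side is a single state, then either $e\in\mathcal K_L$, or $e$ copies to this state the value that $\mathcal K_L$ gives to an adjacent state. In both cases $e\in\mathcal K_{L+1}$, so $e\in E_{L+1}(\boldsymbol s')$. □

Let $K_L(\boldsymbol s)$ be the span of $E_L(\boldsymbol s)$ and the equations that occur as sites of $\boldsymbol s$. These spaces increase with $L$.

**Lemma D.5.** *Suppose $2L+1<m$. Let $(F,\boldsymbol p)\in\mathcal F_L$, let $\psi:F\to B$, and put $\boldsymbol s=\psi(\boldsymbol p)$. Every closed certificate has its value in $K_L(\boldsymbol s)$.*

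*Proof.* We use induction on $L$. If all vertices of a pattern are labelled, the value is a sum of equations at sites of $\boldsymbol s$. This covers $L=0$.

For $L\ge1$, a member of $\mathcal F_L$ is a gluing of members of $\mathcal F_{L-1}$, local patterns, and auxiliary gluings of members of $\mathcal F_{L-1}$. By (C3) and linearity, it suffices to treat each factor. Two cases remain.

*The patterns $\gamma P$.* By Lemma D.1, the tuple $\boldsymbol s$ is ordered and consists of the entries for one counter equation. Each variable vertex of $T$ has two incident edges in $T$. A closed certificate chooses both or neither.

At an equation vertex other than an entry, residue zero means one of two things. Either the vertex is active and all its edges in $T$ are chosen, or it is inactive and none is chosen.

The graph $T$ stays connected when its entries are deleted. So the non-entry equations are all active or all inactive. Up to entry equations, the value is the counter equation or zero. Hence it lies in $K_0(\boldsymbol s)$.

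*Auxiliary gluing.* Let $w$ be the image of the auxiliary vertex. By (C3) and induction, the value has the form
$$\sum_{i=1}^ke_i+\sum_{s\in S}s,\qquad e_i\in E_{L-1}(\boldsymbol s[i\leftarrow w]),$$
where $S$ is a set of equation sites among $s_1,\dots,s_k,w$.

Suppose $w\in S$ and $w$ is not an entry of the tuple $\boldsymbol s$. By (P1), some cell variable of $w$ is seen by no $s_i$. It occurs in no other term of the sum, which contradicts (C2). So $S$ consists of sites of $\boldsymbol s$, and $\sum_ie_i$ is visible at $\boldsymbol s$.

By Lemma D.3, at most one $e_i$ is nonzero. If all are zero, we are done. Otherwise that $e_i$ involves every track, by Lemma D.4, and is visible at $\boldsymbol s$. The sites $s_j$ with $j\ne i$ see the $k-1$ tracks other than the track of $w$. So $s_i$ sees the track of $w$, and $\boldsymbol s$ is ordered. Lemma D.4 now gives $e_i\in E_L(\boldsymbol s)$. □

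*Proof of the restatement.* Lemmas D.2 and 2.1 show that the network distinguishes $G_0$ from $G_1$. Suppose it does so in $L<N^k-1$ layers, so that $2L+1<m$. By Lemma 2.1, (3), (C1) and Lemma D.5, some $K_L(\boldsymbol s)$ contains $0=1$.

By (P1), every nonempty sum of distinct equation sites of $\boldsymbol s$ contains an uncancelled cell variable. Elements of $E_L(\boldsymbol s)$ contain only track variables. Hence $0=1$ lies in $E_L(\boldsymbol s)$, contradicting Lemma D.4.

For large $n$, choose $N=\Theta(n)$ so that $G_0$ and $G_1$ have at most $n$ vertices. This gives depth $\Omega(n^k)$, and Theorem 4.1(1) gives the matching upper bound. □
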